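# The Price of Low Lookahead Regret in Recovering Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In recovering bandits, the reward of an arm depends on how long it has rested. Pike-Burke and Grünewälder assess a learner by its $d$-step lookahead regret, which consults a lookahead oracle at the states the learner reaches. We ask how small this regret can be if the learner must also earn what the same oracle earns when run on its own. The oracle meets both goals exactly, and either goal alone can be learned at the usual rate. We show that learning both is polynomially harder, and we determine the trade-off up to logarithmic factors. Under every nondegenerate Gaussian process prior, lookahead regret $R$ costs a reward shortfall of $T/R$ below the threshold $R\approx T^{1/3}$, and of $\sqrt{T/R}$ above it. In the worst case the threshold is $T^{2/3}$, and there the shortfall drops from linear to $T^2/R^2+\sqrt T$.

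## 1 Introduction

A bandit algorithm repeatedly chooses among $K$ arms and learns from the rewards it sees. In recommendation, the value of an item often depends on when it was last shown. The recovering bandits model of Pike-Burke and Grünewälder [1] captures this with an unknown recovery function for each arm.

Optimal planning in this model is expensive, so [1] uses an oracle that plans $d$ rounds at a time. A learner can be compared with this oracle in two ways. One can ask how much better the oracle would do from the learner's current state, or one can run the oracle separately and compare total rewards. The authors of [1] choose the first comparison, the *lookahead regret*, because the second might punish an early error heavily. They bound its Bayesian expectation by roughly $\sqrt T$ and leave the frequentist setting open.

In this work, we determine how far that guarantee can be improved while keeping control of the second comparison, which we call the *shortfall*. The optimal rates, up to logarithmic factors, are as follows.

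| | Gaussian process prior | Worst case |
|---|---|---|
| Either quantity alone | $1$ | $\sqrt T$ |
| Their sum (the threshold) | $T^{1/3}$ | $T^{2/3}$ |
| Shortfall, lookahead regret $R$ below the threshold | $T/R$ | $T$ |
| Shortfall, lookahead regret $R$ above the threshold | $\sqrt{T/R}$ | $T^2/R^2+\sqrt T$ |

Both trade-offs jump at the threshold. In particular, every algorithm with a frequentist $\sqrt T$ bound on its lookahead regret loses a constant per round on some instance. This happens even though the oracle is an optimal policy on that instance.

Section 2 reviews related work, and Sections 3 and 4 give the definitions. Section 5 presents an algorithm that attains both trade-offs and states the results. The proofs are in the appendix.

## 2 Related Work

Regret at the learner's own states is used in [1, 2, 3]. Other work on delay-dependent rewards compares total reward with a fraction of the optimum [4, 5]. Basu et al. [6] compare a learner with a separately run greedy oracle in blocking bandits, and observe that learning errors can lock it into a different cycle. We know of no earlier bound on the trade-off between the two comparisons in these models.

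The closest results concern external regret and policy regret [7]. Arora et al. [8] and Emek et al. [9] give examples in which the two cannot both be sublinear. Those conflicts persist when the rewards are known. Here a single policy scores zero on both criteria, so the conflict comes entirely from learning. Cohen et al. [10] show that optimality along an agent's own history can force it into irreversible traps. In our model, the state forgets any action after a bounded number of rounds.

The exponent $2/3$ is familiar from problems in which information must be paid for, such as partial monitoring [11] and adversarial bandits with switching costs [12]. Our lower bounds use the same balance, together with the standard change of measure argument [13]. Our upper bounds borrow doubling epochs [14], sampling the more uncertain of two candidates [15], clipping [16], and integrating gap-dependent bounds over a prior [17].

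## 3 Problem Definition

There are $K\ge2$ arms. Each has a delay in $\mathcal Z=\{0,\dots,z_{\max}\}$, where $z_{\max}\ge1$, and the vector of delays is the *state*. Playing arm $j$ at delay $z$ yields $f_j(z)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$ known. The delay of arm $j$ then becomes $0$. Every other delay grows by one, up to the cap $z_{\max}$.

We regard $f$ as a vector indexed by the $D=K|\mathcal Z|$ *pairs* $(j,z)$. The initial state is known. Except in Theorem 4 it is $(0,\dots,0)$, the default in [1].

The horizon $T=Hd$ is known and consists of $H$ *blocks* of $d$ rounds. The state at the start of a block is its *root*, and a sequence $i$ of $d$ arms is a *leaf*. Let $x(\mathbf z,i)\in\mathbb N^D$ count the pairs played by leaf $i$ from root $\mathbf z$, and put
$$M_i^f(\mathbf z)=\langle x(\mathbf z,i),f\rangle,\qquad M_*^f(\mathbf z)=\max_iM_i^f(\mathbf z).$$
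Leaves may repeat arms, as in the multiple play case of [1]. Our lower bounds cover all randomized algorithms, including those that adapt within a block.

We consider two settings.

- In the *Bayesian setting*, the $f_j$ are independent centered Gaussian processes with a known kernel whose matrix on $\mathcal Z$ is positive definite. This includes squared exponential and Matérn kernels of any lengthscale.
- In the *worst-case setting*, $f$ ranges over $[-1,1]^D$.

The symbols $O^*$ and $\Theta^*$ hide powers of $\log(DT)$. Unless stated otherwise, constants may depend on $K,z_{\max},d,\sigma$ and the kernel.

## 4 Defining the Two Regrets

**Lookahead Regret.** Let $\mathbf z_h$ and $I_h$ be the learner's root and leaf in block $h$. Following [1], define
$$r_h=M_*^f(\mathbf z_h)-M^f_{I_h}(\mathbf z_h),\qquad \mathfrak R(f)=\mathbb E_f\sum_{h=1}^Hr_h .$$
For $d=1$ this is the instantaneous regret.

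**Shortfall.** The *oracle* for $f$ starts from the initial state. In each block it plays the lexicographically first best leaf at its own root. Let $V(f)$ be its total expected reward, and define
$$\mathfrak S(f)=\Big(V(f)-\mathbb E_f\sum_{h=1}^HM^f_{I_h}(\mathbf z_h)\Big)^+ .$$
The positive part prevents a Bayesian average from offsetting losses on some instances by gains on others. The oracle itself has $\mathfrak R(f)=\mathfrak S(f)=0$.

**The Trade-off.** With infima taken over algorithms, let
$$S_{\rm B}(R)=\inf\{\mathbb E\,\mathfrak S(f):\mathbb E\,\mathfrak R(f)\le R\},\qquad S_{\rm W}(R)=\inf\{\sup_f\mathfrak S(f):\sup_f\mathfrak R(f)\le R\}.$$

To see why there is a conflict, take $K=2$, $d=z_{\max}=1$ and
$$f_1(0)=0,\qquad f_1(1)=-1,\qquad f_2(0)=-\tfrac18,\qquad f_2(1)=\pm\theta .$$
The learner has three options.

- Staying on arm 1 gives lookahead regret about $\theta T$ if the sign is positive.
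- Staying on arm 2 gives almost no lookahead regret, but linear shortfall if the sign is negative.
- Learning the sign takes about $\theta^{-2}$ trips to arm 2 and back. Each return adds a constant to the lookahead regret and loses a constant in reward.

For $\theta=T^{-1/3}$, only the second option keeps the lookahead regret well below $T^{2/3}$.

## 5 The Trade-off in Recovering Bandits

Our algorithm follows the oracle of an optimistic model. It deviates only when a competing leaf is more uncertain than the planned one. Its inputs are a range $B\ge1$, a tolerance $\eta\in[0,1]$ and a test budget $m\in\{0,1,\dots,\infty\}$.

**Algorithm 1 (Follow-and-Test).** Blocks are grouped into epochs. At the start of an epoch, do the following.

1. For each pair $e$, let $N_e$ be its number of observations and $\hat f_e$ their mean. Set
$$C_e=[-B,B]\cap\Big[\hat f_e\pm\sigma\sqrt{2\log(2DT^3)/N_e}\Big],$$
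or $C_e=[-B,B]$ if $N_e=0$ or this set is empty. Let $U$ and $\ell$ be the vectors of upper endpoints and lengths. The *width* of a leaf is $w(\mathbf z,i)=\langle x(\mathbf z,i),\ell\rangle$.
2. Choose $g\in C=\prod_eC_e$ with $V(g)\ge\sup_CV-1$.
3. Write the $H$ (root, leaf) entries of the oracle for $g$ around a circle. The *plan* reads this circle from a position such that, for every $k$, the first $k$ entries have total $g$-value at least $kV(g)/H$.

In block $h$, read the next entry $(\tilde{\mathbf z}_h,\tilde i_h)$ of the plan. Call the block *aligned* if $\mathbf z_h=\tilde{\mathbf z}_h$. Put $\eta_h=\eta$ if it is aligned and $\eta_h=1$ otherwise. Let $i_h^+$ maximize $M_i^U(\mathbf z_h)$.

4. If $m$ tests have already been made, play $i_h^+$.
5. Otherwise, if $w(\mathbf z_h,i_h^+)>w(\mathbf z_h,\tilde i_h)+\eta_h$, play $i_h^+$. This is a *test*.
6. Otherwise, play $\tilde i_h$.

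The epoch ends after the first block in which some pair $e$ reaches $\max\{1,2N_e\}$ observations.

The position in step 3 exists by the classical cycle lemma: subtract $V(g)/H$ from each value and start just after a minimum of the partial sums.

### 5.1 Gaussian Process Priors

**Theorem 1.** *Fix $K\ge2$, $z_{\max}\ge1$, $d\ge1$, $\sigma$ and the kernel. There are $c>0$ and $L=O^*(1)$ such that, for large $T$,*
$$S_{\rm B}(R)=\begin{cases}\Theta^*(T/R)&\text{if }L\le R\le cT^{1/3},\\[2pt] \Theta^*(\sqrt{T/R})&\text{if }LT^{1/3}\le R\le cT.\end{cases}$$
*The optimal value of $\mathbb E[\mathfrak R+\mathfrak S]$ is $\Theta^*(T^{1/3})$, although either term alone can be made $O^*(1)$.*

The $\sqrt T$ rate of [1] can therefore be improved to polylogarithmic, but only at the price of nearly linear shortfall. At the threshold, the optimal shortfall jumps between $T^{1/3}$ and $T^{2/3}$. A version of the lower bound for squared regrets applies to the algorithms of [1].

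**Corollary 2.** *For every such prior, $d$RGP-UCB and $d$RGP-TS have $\mathbb E\,\mathfrak S=\Omega(T/\log^2T)$.*

By comparison, Algorithm 1 can attain lookahead regret $\sqrt T$ with shortfall $O^*(T^{1/4})$.

### 5.2 The Worst Case

**Theorem 3.** *Fix $K\ge2$, $z_{\max}\ge1$, $d\ge1$ and $\sigma$. There are $c>0$ and $L=O^*(1)$ such that, for large $T$,*
$$S_{\rm W}(R)=\begin{cases}\Theta(T)&\text{if }L\sqrt T\le R\le cT^{2/3},\\[2pt] \Theta^*(T^2/R^2+\sqrt T)&\text{if }R\ge LT^{2/3}.\end{cases}$$

So the optimal shortfall $\sqrt T$ requires lookahead regret about $T^{3/4}$.

The lower bounds in these three results count shortfall only on instances where the oracle is optimal over the full horizon. The results therefore remain true if $\mathfrak S(f)$ is replaced by the full horizon regret when the oracle is optimal, and by zero otherwise.

### 5.3 Many Arms and Deep Lookahead

A second construction locates the worst-case threshold as $K$ and $d$ grow.

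**Theorem 4.** *Let $K\ge3$ and $z_{\max}\ge2$, let $d$ be odd, and let $T\ge z_{\max}Dd^2$. Take the initial state $(0,1,z_{\max},\dots,z_{\max})$ and put $R_0=(KT^2/d)^{1/3}$. The following hold on $[-1,1]^D$, with constants depending only on $\sigma$.*

*(a) If $1\le R\le cR_0$, then $S_{\rm W}(R)\ge T/(72d)$.*

*(b) Algorithm 1 can attain $\sup_f(\mathfrak R+\mathfrak S)=O^*(z_{\max}^{2/3}R_0)$.*

*(c) Every algorithm satisfies $\mathfrak S(f)\le\mathfrak R(f)+2z_{\max}T/d$.*

For bounded $z_{\max}$, this determines the position of the jump up to logarithms and its height up to constants. The threshold comes down to $\sqrt{KT}$ only when $d$ reaches order $\sqrt{T/K}$.

### 5.4 Practical Considerations

Algorithm 1 establishes what is statistically possible. We do not claim that step 2 can be carried out efficiently. Theorem 1 concerns the dependence on $T$ and $R$, and its constants may be poor for large problems or very smooth kernels. The hard instances use recovery functions that are not increasing, as the model of [1] allows.

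## 6 Conclusion

Imitating a lookahead oracle and earning its reward are compatible when the recovery functions are known, but they conflict when the functions must be learned. We found the Bayesian and worst-case trade-offs up to logarithmic factors, and showed that each has a jump. The logarithmic windows around the jumps remain open, as do Theorem 4 for even $d$ and the case of increasing recovery functions.

# Supplementary Material

## A Preliminaries

Suppose $f$ and $f'$ differ by $2\theta$ on some pairs and agree elsewhere. Let $N$ count the plays of those pairs. By the chain rule [13, Lemma 15.1], the relative entropy between the two laws of the history is $2\theta^2\mathbb E_fN/\sigma^2$. For any function $X$ of the history with values in $[0,x_0]$, Pinsker's inequality then gives
$$|\mathbb E_fX-\mathbb E_{f'}X|\le x_0\,\theta\sqrt{\mathbb E_fN}/\sigma.\tag{1}$$

The last $z_{\max}$ arms played determine the state. Changing the root therefore affects only the first $z_{\max}$ plays of a leaf, so
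$$|M_i^f(\mathbf z)-M_i^f(\mathbf z')|\le2\|f\|_\infty\min\{d,z_{\max}\}.\tag{2}$$
The same bound holds for $M_*^f$. Applying it to the roots of the oracle and the learner in each block proves Theorem 4(c).

## B Lower Bounds in Theorems 1 and 3

Put $a=1/(8d)$. Let $\mathcal O$ be the following box in the $D-1$ coordinates other than $f_2(z_{\max})$:
$$f_1(0)\in[0,a],\qquad f_2(0)\in[-2a,-a],\qquad\text{all the others in }[-1,-\tfrac34].$$
For $u\in\mathcal O$ and $0<\theta\le\theta_0:=\min\{a,\sigma/6\}$, extend $u$ to $f^\pm$ by setting $f_2^\pm(z_{\max})=f_1(0)\pm\theta$. For $p\in\{1,2\}$, write $\mathfrak R_p(f)=\mathbb E_f\sum_hr_h^p$.

**Lemma 5.** *There is $c_1>0$ with the following property. For $H\ge8|\mathcal Z|$, every algorithm and every $u,\theta,p$ as above, at least one of these holds:*

*(i) $\min\{\mathfrak R_p(f^-),\mathfrak S(f^-)\}\ge c_1\theta^{-2}$;*

*(ii) $\mathfrak R_p(f^+)\ge c_1\theta^pT$;*

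*(iii) $\mathfrak S(f^-)\ge c_1T$.*

*Proof.* Call a round *good* if it plays the pair $(1,0)$, a *probe* if it plays $(2,z_{\max})$, and *poor* otherwise. Let $N$ count the probes and $P$ the poor rounds. Call a block *exposed* if its last round is good and arm 2 has delay $z_{\max}$ in that round. Let $X$ count the exposed blocks.

*Probes cost lookahead regret.* An *exit* is a play of another arm directly after a play of arm 2. Its mean is at most $-3/4$. There is an exit between any two probes, so there are at least $N-1$ exits.

Suppose block $h$ has $k\ge1$ exits. From its first exit onwards it earns at most $-3k/4+2ad$. Playing arm 2 in those rounds would earn at least $-2ad$. Hence $r_h\ge3k/4-1/2\ge k/4$, and
$$\sum_hr_h^p\ge(N-1)/16.\tag{3}$$

*Exposed blocks cost lookahead regret under $f^+$.* Changing the last play of such a block to arm 2 gains $\theta$. Hence
$$\mathfrak R_p(f^+)\ge\theta^p\,\mathbb E_{f^+}X.\tag{4}$$

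*Probes and unexposed blocks cost reward under $f^-$.* Here $f_1(0)$ is the unique largest coordinate. The oracle therefore always plays arm 1 and is optimal over the full horizon. Each poor round loses at least $a$, so $\mathfrak S(f^-)\ge a\,\mathbb E_{f^-}P$.

The round after a probe is poor. A block ending in round $t>z_{\max}$ is exposed if rounds $t-z_{\max},\dots,t$ are all good. Therefore
$$N\le P+1,\qquad H-X\le z_{\max}+|\mathcal Z|(P+N)\le2|\mathcal Z|(P+1).\tag{5}$$

*Combining the bounds.* Suppose $\mathbb E_{f^-}N\ge\sigma^2/(16\theta^2)$. This quantity exceeds $2$, so (3) and (5) give (i).

Otherwise (1) gives $\mathbb E_{f^+}X\ge\mathbb E_{f^-}X-H/4$. If $\mathbb E_{f^-}X\ge H/2$, then (4) gives (ii). If not, (5) gives $\mathbb E_{f^-}P\ge H/(4|\mathcal Z|)-1\ge H/(8|\mathcal Z|)$, which yields (iii). $\square$

*Proof of the lower bounds in Theorem 3.* Suppose $\sup_f\mathfrak R\le R$, and put $\theta=2R/(c_1T)$. If $\theta\le\theta_0$, alternative (ii) with $p=1$ is impossible. For $R\le cT^{2/3}$ with $c$ small, (i) is also impossible, so the shortfall is at least $c_1T$. For $R\ge T^{2/3}$, either remaining alternative gives shortfall $\Omega(T^2/R^2)$. If $\theta>\theta_0$, then $T^2/R^2=O(1)$.

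It remains to obtain the term $\sqrt T$. Take $f_1\equiv0$ and $f_2\equiv\pm\theta$ with $\theta=\sigma/(4\sqrt T)$, and let all other arms equal $-1$. By (1), the expected numbers of plays of arm 2 under the two signs differ by at most $T/4$. The two shortfalls thus sum to at least $3\theta T/4=\Omega(\sqrt T)$. On these instances $\mathfrak R=\mathfrak S$, so the same bound holds for the lookahead regret. $\square$

*Proof of the lower bounds in Theorem 1.* Fix $0<\epsilon\le\theta_0/2$. One alternative of Lemma 5 holds on at least a third of the volume of $\mathcal O\times[\epsilon,2\epsilon]$. Both maps $(u,\theta)\mapsto f^\pm$ are injective and preserve volume. Their images lie in $[-1,1]^D$, where the prior density is bounded below.

Integrating, we obtain a constant $c_2>0$ such that at least one of the following holds:
$$\min\{\mathbb E\mathfrak R_p,\mathbb E\mathfrak S\}\ge c_2/\epsilon,\qquad\mathbb E\mathfrak R_p\ge c_2\epsilon^{p+1}T,\qquad\mathbb E\mathfrak S\ge c_2\epsilon T.\tag{6}$$

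Suppose $c_2/\theta_0\le R\le cT^{1/(p+2)}$ with $c$ small, and take $\epsilon=c_2/(2R)$. If $\mathbb E\mathfrak R_p\le R$, the first two options in (6) fail. So, in this range,
$$\mathbb E\mathfrak R_p\le R\quad\Longrightarrow\quad\mathbb E\mathfrak S\ge c_2^2T/(2R).\tag{7}$$
With $p=1$, this gives the first branch and the lower bound on $\mathbb E[\mathfrak R+\mathfrak S]$.

Finally, suppose $\mathbb E\mathfrak R\le R$ with $1\le R\le cT$. Take $p=1$ and $\epsilon=\sqrt{2R/(c_2T)}$. The second option in (6) fails, so $\mathbb E\mathfrak S\ge c_2\min\{1/\epsilon,\epsilon T\}=\Omega(\sqrt{T/R})$. $\square$

## C Theoretical Results for Follow-and-Test

Put
$$\beta=2B+2\sigma\sqrt{2\log(2DT^3)},\qquad Q=18\beta^2Dd,\qquad\kappa=2B\min\{d,z_{\max}\}.$$
Write $w_h=w(\mathbf z_h,I_h)$. Let $n$ be the number of tests and $q$ the number of epochs, so $q\le1+D(1+\log_2T)$. Let $\mathcal U$ be the set of unaligned blocks that begin before the test budget is exhausted.

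Let $\mathcal E$ be the event that $\|f\|_\infty\le B$ and $f\in C$ in every epoch. If $\|f\|_\infty\le B$, a Gaussian tail bound and a union bound over pairs and sample sizes give $\mathbb P_f(\mathcal E^c)\le T^{-2}$.

**Lemma 6.** *For $0<y\le1$, we have $\sum_hw_h\mathbf 1\{w_h\ge y\}\le Q/y$. Consequently at most $Q/y^2$ blocks have $w_h\ge y$, and $\sum_hw_h\le2\sqrt{QH}+Q$.*

*Proof.* We always have $\ell_e\le\beta/\sqrt{\max\{1,N_e\}}$. Consider the $s$th play of a pair $e$, where $s>2d$. At the start of that block, the count of $e$ is at least $s-d>s/2$ and less than $\max\{1,2N_e\}$. So $N_e\ge s/4$, and this play contributes at most $2\beta/\sqrt s$ to the width. Any $k_e$ plays of $e$ thus contribute at most $2\beta d+4\beta\sqrt{k_e}$.

Let $W$ be the sum to be bounded. It involves at most $dW/y$ plays. By Cauchy–Schwarz,
$$W\le2\beta Dd+4\beta\sqrt{DdW/y}\le2\beta Dd+W/2+8\beta^2Dd/y.$$
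Since $\beta\ge2$, this gives $W\le Q/y$. For the last claim, use $\sum_hw_h\le Hy+Q/y$ with $y=\min\{1,\sqrt{Q/H}\}$. $\square$

**Lemma 7.** *We have $|\mathcal U|\le\lceil z_{\max}/d\rceil(n+2q)$, and hence $\kappa|\mathcal U|\le4Bz_{\max}(n+2q)$.*

*Proof.* A block is aligned if the learner's last $\lceil z_{\max}/d\rceil$ leaves are those that precede the current entry on the oracle's trajectory. While the budget lasts, only three things interrupt this: a test, a new epoch, or the plan wrapping around the circle. The plan wraps at most once per epoch. Each interruption affects at most $\lceil z_{\max}/d\rceil$ blocks. $\square$

**Lemma 8.** *On $\mathcal E$, every block satisfies*
$$r_h\le2w_h+\eta+3\kappa\mathbf 1\{h\in\mathcal U\}.\tag{8}$$
*Every block that begins before the budget is exhausted also satisfies*
$$M^f_{I_h}(\mathbf z_h)\ge M^g_{\tilde i_h}(\tilde{\mathbf z}_h)-w_h-\kappa\mathbf 1\{h\in\mathcal U\}.\tag{9}$$

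*Proof.* We omit the root $\mathbf z_h$ and the index $h$ on leaves. Since $f\in C$,
$$M_*^f\le M^U_{i^+}\le M^f_{i^+}+w(i^+).\tag{10}$$
This proves (8) when $i^+$ is played.

Now suppose the budget is not exhausted. The leaf $\tilde i$ is optimal for $g$ at $\tilde{\mathbf z}_h$. By (2), $M^g_{i^+}\le M^g_{\tilde i}+2\kappa\mathbf 1\{h\in\mathcal U\}$. Since $f,g\in C$,
$$M_*^f\le M^g_{i^+}+w(i^+)\le M^f_{\tilde i}+w(\tilde i)+w(i^+)+2\kappa\mathbf 1\{h\in\mathcal U\}.\tag{11}$$
If the block is not a test, then $w(i^+)\le w_h+\eta_h$. As $\kappa\ge1$, this proves (8).

For (9), note that $M^f_{I_h}+w_h\ge M^U_{I_h}\ge M^U_{\tilde i}\ge M^g_{\tilde i}$, and apply (2). $\square$

### C.1 The Worst Case

Take $B=1$, $m=\infty$ and $\eta>0$. Every test has $w_h>\eta$, so $n\le Q/\eta^2$ by Lemma 6. On $\mathcal E$, the planned entries of an epoch of $k$ blocks have $g$-value at least $k(V(f)-1)/H$.

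Sum (8) and (9) over all blocks and apply Lemmas 6 and 7. The event $\mathcal E^c$ contributes $O(1)$. For any initial state, with constants depending only on $\sigma$, we obtain
$$\mathfrak S(f)=O^*\Big(\sqrt{DT}+\frac{z_{\max}Dd}{\eta^2}\Big),\qquad\mathfrak R(f)\le\frac{\eta T}d+O^*\Big(\sqrt{DT}+\frac{z_{\max}Dd}{\eta^2}\Big).$$

The choice $\eta=\min\{1,Rd/(2T)\}$ proves the upper bound in the second branch of Theorem 3. The choice $\eta=(z_{\max}Dd^2/T)^{1/3}$ proves Theorem 4(b), since its assumption on $T$ gives $\eta\le1$ and $\sqrt{DT}\le\eta T/d$.

For the first branch of Theorem 3, take $m=0$. Then (10) and Lemma 6 give $\mathfrak R=O^*(\sqrt T)$, and $\mathfrak S\le2T$ always holds. $\square$

### C.2 Gaussian Process Priors

Let $v_{\max}$ be the largest prior variance, and take $B=1+2\sqrt{v_{\max}\log(2DT)}$. Then $\mathbb P(\mathcal E^c)\le2T^{-2}$. Both losses are at most $2T\|f\|_\infty$, so by Cauchy–Schwarz $\mathcal E^c$ contributes $O(1)$ to their expectations. From now on we work on $\mathcal E$.

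*The gap.* The oracle for any $g$ iterates a deterministic map on $\mathcal Z^K$. Within $|\mathcal Z|^K$ blocks it enters a cycle of length at most $|\mathcal Z|^K$. Let $\bar x(g)$ be the average count vector per block on this cycle. It takes finitely many values as $g$ varies.

Let $\mathcal V$ be the finite set of nonzero vectors of the form $x(\mathbf z,i)-x(\mathbf z,i')$ or $\bar x(g)-\bar x(g')$. Put
$$\Delta=\min\Big\{1,\min_{v\in\mathcal V}|\langle v,f\rangle|\Big\}.$$
Each $\langle v,f\rangle$ is a nondegenerate Gaussian, so $\mathbb P(\Delta\le y)=O(y)$. Integrating this bound gives
$$\mathbb E\min\{\Delta^{-2},y^2\}=O(y),\qquad\mathbb E\min\{\Delta^{-1},T\}=O(\log T).\tag{12}$$

*The number of tests.* We claim that every test has $w_h\ge\Delta/2$. An unaligned test has $w_h>1$. In an aligned test with $w_h<\Delta/2$, both candidate leaves have width below $\Delta/2$. By (10) and (11), both have regret below $\Delta$. They then share the count vector of an optimal leaf, so their widths are equal. This contradicts step 5.

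Every test also has $w_h>\eta$, so Lemma 6 gives
$$n\le\min\big\{m,\ 4Q/\max\{\eta,\Delta\}^2\big\}.\tag{13}$$
Put $A=1+\min\{\sqrt m,1/\eta\}$. By (12), $\mathbb E[n\mathbf 1_{\mathcal E}]=O^*(A)$.

*Lookahead regret.* Each $r_h$ is either zero or at least $\Delta$. For $h\notin\mathcal U$, use (8) and distinguish whether $2w_h\ge\eta$. This gives
$$r_h\le4w_h\mathbf 1\{w_h\ge\Delta/4\}+2\eta\mathbf 1\{\Delta\le2\eta\}.$$
By Lemma 6 and $w_h\le2Bd$, the first terms sum to $O^*(\min\{\Delta^{-1},T\})$. By Lemma 7, the blocks in $\mathcal U$ contribute $O^*(n+1)$. Therefore
$$\mathbb E\mathfrak R=O^*(A+T\eta^2).\tag{14}$$

*Shortfall.* First suppose $n<m$. Fix an epoch of $k$ blocks. Write $\tilde w_h=w(\tilde{\mathbf z}_h,\tilde i_h)$ and, with sums taken over this epoch, put
$$G=kV(f)/H-\sum_hM^f_{\tilde i_h}(\tilde{\mathbf z}_h).$$
Steps 2 and 3 give $G\le1+\sum_h\tilde w_h$.

The planned entries form at most two contiguous stretches of the trajectory for $g$. Both this trajectory and the one for $f$ are eventually periodic, with bounded transient and period. Hence
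$$|G-k\delta|=O(B),\qquad\text{where }\delta=\langle\bar x(f)-\bar x(g),f\rangle.$$
If $\delta\le0$, then $G\le O(B)$. Otherwise $\delta\ge\Delta$, and
$$G=2G-G\le O(B)+\sum_h(2\tilde w_h-\Delta)\le O(B)+2\sum_h\tilde w_h\mathbf 1\{\tilde w_h\ge\Delta/2\}.$$

The actual root and leaf equal the planned ones in all but $n+|\mathcal U|$ blocks. Each exception changes a value or a width by at most $2Bd$. Summing over the $q$ epochs and using Lemmas 6 and 7, we get
$$V(f)-\sum_{h=1}^HM^f_{I_h}(\mathbf z_h)\le O^*\big(1+n+\min\{\Delta^{-1},T\}\big).$$

If instead $n=m\ge1$, then (13) forces $\Delta\le2\sqrt{Q/m}$. This has probability $O^*(1/\sqrt m)$ and costs at most $2BT$. By (12) and Jensen's inequality for the positive part,
$$\mathbb E\mathfrak S=O^*(A+T/\sqrt m).\tag{15}$$

*Choice of parameters.* Let $L_0$ be a sufficiently large polylogarithmic factor, and take $L$ larger still. The upper bounds in Theorem 1 follow from (14) and (15) with these choices.

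- For the first branch, take $\eta=0$ and $m=\lceil(R/L_0)^2\rceil$.
- For the second branch, take $m=\infty$ and $\eta=\sqrt{R/(L_0T)}$.
- For the sum, take $m=\infty$ and $\eta=T^{-1/3}$.
- For the two terms separately, take $(\eta,m)=(0,1)$ and $(\eta,m)=(1,\infty)$. $\square$

## D Theoretical Results for $d$RGP-UCB and $d$RGP-TS

*Proof of Corollary 2.* By (7) with $p=2$, it suffices to show that $\mathbb E\sum_hr_h^2=O(\log^2T)$.

Let $\mu_h(i)$ and $\varsigma_h^2(i)$ be the posterior mean and variance of $M_i^f(\mathbf z_h)$ at the start of block $h$. Put $\alpha_h^2=2\log(D^d(hd)^2)$. The algorithm $d$RGP-UCB maximizes $\mu_h(i)+\alpha_h\varsigma_h(i)$. The algorithm $d$RGP-TS maximizes $M_i^{\tilde f}(\mathbf z_h)$ for a posterior sample $\tilde f$.

A pair observed $s$ times has posterior variance $O(1/(s+1))$. By Cauchy–Schwarz, the variance of a leaf is at most $d$ times the sum of the variances of its plays. A count grows by at most $d$ in a block, so $\sum_h\varsigma_h^2(I_h)=O(\log T)$.

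With probability $1-O(h^{-2})$, every leaf satisfies $|M_i^f(\mathbf z_h)-\mu_h(i)|\le\alpha_h\varsigma_h(i)$, and the same holds for $\tilde f$. Since $r_h\le2d\|f\|_\infty$, Cauchy–Schwarz shows that the exceptional event contributes $O(1/h)$ to $\mathbb Er_h^2$.

Outside that event, UCB has $r_h\le2\alpha_h\varsigma_h(I_h)$. Thompson sampling has $r_h\le2\alpha_h(\varsigma_h(I_h)+\varsigma_h(I_h^*))$, where $I_h^*$ is an optimal leaf. As in [18], $\varsigma_h(I_h)$ and $\varsigma_h(I_h^*)$ have the same law given the past. Ties do not affect this, because tied leaves almost surely have equal count vectors. Squaring and summing completes the proof. $\square$

## E Lower Bound for Many Arms and Deep Lookahead

We prove Theorem 4(a). We multiply all rewards and the noise by 9 and work in $[-9,9]^D$. It then suffices to find an instance with shortfall at least $H/8$.

Call the arms $j\ge3$ *spare*. Define $f^0$ as follows, where $\lambda=4/(d-1)$ for $d\ge3$.

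| | $z=0$ | $z=1$ | $z\ge2$ |
|---|---|---|---|
| Arm 1 | $-8$ | $1$ | $-8$ |
| Arm 2 | $-1/(2d)$ | $-1$ | $3$ |
| Spare arms, $d=1$ | $-1$ | $-1$ | $-1$ |
| Spare arms, $d\ge3$ | $\lambda$ | $\lambda-8$ | $\lambda-8$ |

Every reachable state has exactly one arm at delay 0 and at most one at delay 1. We distinguish three types of root, each with a *regular* leaf. The last column uses the fact that $d$ is odd.

| Type | Delays of arms 1 and 2 | Regular leaf | Value | Next root |
|---|---|---|---|---|
| I | $z_1=0,\ z_2=1$ | $2,1,2,\dots,2$ | $-1$ | II |
| II | $z_1=1,\ z_2=0$ | $1,2,1,\dots,1$ | $1$ | I |
| Trap | $z_1\ge2,\ z_2=0$ | $2,2,\dots,2$ | $-1/2$ | Trap |

The initial state has type I. A block is *regular* if its root has one of these types and it plays the regular leaf. A leaf or block is *clean* if its regret under $f^0$ is less than $1/4$.

**Lemma 9.** *The following hold under $f^0$.*

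*(a) At a typed root, the regular leaf is optimal. It is strictly better than every other leaf that uses only arms 1 and 2.*

*(b) A string of consecutive clean blocks contains at most four irregular blocks.*

*(c) At a root of type I, for each spare arm $j$, some leaf of value $-1$ plays $j$ at least $d/2$ times and plays no other spare arm.*

*Proof for $d=1$.* Parts (a) and (c) can be read from the tables. For (b), consider the delay of arm 2.

- If $z_2=0$, the root has type II or is a trap, and only the regular move is clean.
- If $z_2\ge2$, only arm 2 is clean.
- If $z_2=1$, the clean moves are arm 2 and the spare arms. A spare arm leads to $z_2=2$.

A clean string therefore reaches a typed root within two blocks. After that, it can deviate only by playing a spare arm at type I and then arm 2. This leads to a trap, where the string stays.

*Proof for $d\ge3$.* For (c), the leaf $j,\dots,j,2$ has value $(d-1)\lambda-8+3=-1$.

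*Step 1: every clean leaf ends at a typed root.* Note that $\lambda\le2$. Suppose the last play is a spare arm $j$.

- If its delay is positive, replacing it by arm 2 gains at least 5.
- If its delay is zero and $z_2\ge2$, the same replacement gains $3-\lambda\ge1$.
- Otherwise the leaf ends in $2,j,j$, and changing this to $2,2,2$ gains at least 3.

So a clean leaf ends in arm 1 or arm 2. If it ends in arm 2, the next root has type II or is a trap. If it ends in arm 1, that play must have delay 1, so the leaf ends in $1,y,1$. A spare $y$ could be replaced by arm 2 for a gain of at least 5. Hence $y=2$, and the next root has type I.

*Step 2: a bound on values at typed roots.* Fix a clean leaf at a typed root. Let $\phi=1$ at type II and $\phi=0$ otherwise. Suppose the leaf has $s$ spare plays, forming $k$ maximal runs of a single arm. Suppose it has $b$ plays of arm 1 at a delay other than 1. Step 1 gives $s\le d-1$, so $s\lambda\le4$.

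Call a play of arm 2 at delay at least 2 a *bonus*. Before each bonus, within the block and after the previous play of arm 2, either a spare run starts or one of the $b$ plays occurs. So there are at most $k+b$ bonuses.

Next consider a play of arm 1 at delay 1. Unless it opens the block at type II, it directly follows one of three things:

- a play of arm 2 at delay 1, which cancels its reward;
- a bonus;
- a spare run of length one.

The value of the leaf is therefore at most
$$\phi+(s\lambda-8k)-8b+4(k+b)+k=\phi+s\lambda-3k-4b.\tag{16}$$
The regular leaf has value at least $\phi-1$. Cleanness thus forces $b=0$ and $k\le1$.

*Step 3: the remaining cases.*

- Suppose $k=s=1$. For $d\ge5$, (16) is at most $\phi-2$. For $d=3$, the value is at most $-6+3+1=-2$. So the leaf is not clean.
- Suppose $k=1$ and $s\ge2$. After the spare run, arm 1 has delay at least 2 and is not played again, since $b=0$. The value is at most $\phi+4-8+3=\phi-1$. The leaf does not beat the regular one, can be clean only at type I, and ends at a trap.
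- Suppose $k=0$. At a trap, the leaf is regular. At type I or II, an irregular leaf alternates until it plays arm 2 at delay 0, and then plays only arm 2. It is strictly worse than the regular leaf and ends at a trap.

Optimal leaves are clean, so (a) follows. In a clean string, every root after the first is typed. A later irregular block leads to a trap, where only the regular leaf is clean. This proves (b). $\square$

*Proof of Theorem 4(a).* Suppose $\sup_f\mathfrak R\le R$, and put $\theta=16R/T$. The assumption on $T$ gives $R_0\le H$, so $\theta d\le1/8$ for small $c$. Obtain $f^-$ from $f^0$ by subtracting $\theta$ from the function of every spare arm. Obtain $f^{(j)}$ from $f^-$ by adding $2\theta$ to the function of spare arm $j$.

Let $X$ and $X'$ count the regular blocks of types I and II, and let $Y$ count the irregular blocks. Under $f^-$, each unclean block has regret at least $1/4-\theta d\ge1/8$. If there are $F$ unclean blocks, Lemma 9(b) gives $Y\le F+4(F+1)$. Hence
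$$\mathbb E_{f^-}Y\le40R+4\le44R.$$

Spare arms are played only in irregular blocks. So some spare arm $j$ has at most $44Rd/(K-2)$ expected plays under $f^-$. Under $f^{(j)}$, Lemma 9(c) shows that each regular block of type I has regret at least $\theta d/2=8R/H$. Thus $\mathbb E_{f^{(j)}}X\le H/8$. By (1), for small $c$,
$$\mathbb E_{f^-}X\le\frac H8+H\cdot O\bigg(\sqrt{\frac{R^3d}{KT^2}}\bigg)\le\frac H4 .$$

It remains to compare rewards under $f^-$. By Lemma 9(a), the regular leaves are the unique optima at typed roots. The oracle therefore alternates between arms 2 and 1, and $V(f^-)\ge-1$.

Rewards under $f^0$ depend on delays only through $\min\{z,2\}$ and lie in $[-8,3]$. Changing the root thus changes the value of a leaf by at most 22. Comparing with a root of type I shows that every leaf has value at most 21, under both $f^0$ and $f^-$.

A regular block of type II leads to a root of type I, so $X'\le X+Y+1$. The learner's total mean reward is therefore at most
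$$-X+X'-\tfrac12(H-X-X'-Y)+21Y\le-\tfrac H2+X+23Y+\tfrac32 .$$
Taking expectations gives
$$\mathfrak S(f^-)\ge\frac H4-1012R-\frac52\ge\frac H8,$$
since $1\le R\le cH$ with $c$ small. Undoing the scaling gives shortfall at least $T/(72d)$. $\square$
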